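# The Worst-Case Rate of the Best Bandwidth Matrix in Local Linear Smoothing of Saddle Surfaces

Claude

*Autonomous unpublished manuscript*

We study local linear regression at an interior point in dimension $d\ge2$. The kernel is fixed, even, nonnegative, Lipschitz and compactly supported, and the design density is positive and Lipschitz. The regression function has Hölder smoothness $\beta>2$, and its Hessian is nowhere definite on a small ball containing the smoothing window. Measured by squared population bias plus asymptotic variance, the worst-case error of the best bandwidth matrix has exact order $n^{-4/(4+D)}$. Here $D=d-2+4/\beta$ for $\beta\le3$, $D=d-1+1/\beta$ for $3\le\beta\le5$, and $D=d-4/5$ for $\beta\ge5$. Thus smooth saddle surfaces gain exactly four fifths of a dimension in the worst case, and the planar rate is $n^{-10/13}$. For Gaussian errors, the lower bound extends to data-driven matrices that stay in a compact set after a deterministic normalization.

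AMS subject classifications: primary 62G08; secondary 62G20.

Key words and phrases: bandwidth matrix; bias cancellation; error process; local linear smoother; lower bound; saddle surface; saturation.

## 1. INTRODUCTION

A smoother with nonnegative weights overestimates a convex function and underestimates a concave one. With several covariates there is a third possibility. The surface may bend upwards in some directions and downwards in others, and a suitably shaped window can then balance the two errors.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from the model

$$Y=m(X)+\sigma e,$$

where $X\in\mathbb R^d$ has density $f$, $d\ge2$, $\sigma>0$, and $e$ is standard normal and independent of $X$. We take the point of estimation as origin. Given a kernel $K$ and a nonsingular matrix $H$, the local linear estimator $\hat m_n(H)$ of $m(0)$ is the value of $a$ in the solution of

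$$\min_{a,b}\ \sum_{i=1}^n (Y_i-a-b^TX_i)^2K(H^{-1}X_i).$$

When $K$ has identity covariance, its leading bias is $\frac12\operatorname{trace}\{H^T\mathscr H_m(0)H\}$, where $\mathscr H_m$ is the Hessian (Ruppert and Wand [9]).

Cristóbal and Alcalá [2] distinguish three cases, following the analysis of Terrell and Scott [12] for densities.

- *Case I.* The Hessian is definite. The optimal squared error has order $n^{-4/(4+d)}$; see also Fan *et al.* [4].
- *Case II.* It has eigenvalues of both signs, and $H$ can cancel the leading bias.
- *Case III.* It is semidefinite and singular, and the problem is likened to one of smaller dimension.

They also prove weak convergence of the error process indexed by a compact set of matrices, which justifies plug-in choices of $H$. Müller and Prewitt [7] had treated diagonal matrices.

The gain in Case II has been studied for a fixed function at a fixed point. For smooth functions, cancellation leaves a bias of fourth order, and hence the rate $n^{-8/(8+d)}$. Panknin, Müller and Nakajima [8, Appendix B] analyze the optimal matrix and its error at an indefinite point. In density estimation, Hazelton [6] and Sain and Scott [10] consider bandwidths that remove the bias entirely. Statements about a fixed function can, however, differ greatly from uniform ones (Brown, Low and Zhao [1]), and we know of no earlier determination of the uniform gain.

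Our aim is to find this gain under the favorable assumption that Case I occurs nowhere near the point. We call such a function a *saddle surface*. We write rates as $n^{-4/(4+D)}$, so that Case I has $D=d$ and fourth-order bias corresponds to $D=d/2$. The cylinder over a paraboloid has $D=d-1$, and one might expect it to be the worst smooth saddle surface. It is not. We construct polynomial saddle surfaces that force $D=d-4/5$, and we prove that no family of saddle surfaces with five bounded derivatives is worse. We also find the exact exponent at every smaller smoothness $\beta>2$.

Section 2 states the rates and describes the example. Section 3 transfers them to the error process and to data-driven matrices. All proofs are in Section 4.

## 2. BANDWIDTH MATRIX CHOICE ON SADDLE SURFACES

Let $\Omega$ be the closed ball of radius $r$ about the origin. Its points are written $w=(x,y,z)$, with $x,y\in\mathbb R$ and $z\in\mathbb R^{d-2}$. Terms in $z$ are absent when $d=2$. Matrix norms are operator norms.

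For the kernel we assume:

(W.1) $K$ is an even Lipschitz probability density, it vanishes for $|u|>R$, and $\int uu^TK(u)\,du=I_d$.

For the design:

(D.1) $f$ is Lipschitz near the origin, and $f(0)>0$.

For the regression function, with $\beta>2$, $L>0$ and $k=\lceil\beta\rceil-1$:

(R.1) On $\Omega$, the partial derivatives of $m$ of order at most $k$ are bounded by $L$. Those of order $k$ are Hölder continuous with exponent $\beta-k$ and constant $L$.

(R.2) At no point of $\Omega$ is $\mathscr H_m$ positive definite or negative definite.

For the bandwidth:

(H.1) $H$ is nonsingular and $\|H\|\le r/R$, so that the window lies in $\Omega$.

We write $\mathscr S(\beta,L)$ for the class defined by (R.1)–(R.2), and call a matrix *admissible* if it satisfies (H.1). Neither its orientation nor its condition number is restricted. Throughout, (W.1) and (D.1) hold, and $r\le1$ is fixed and sufficiently small in terms of $d,K,f,\beta$.

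Once the leading bias cancels, it no longer measures the error, so we use the exact population bias. Put

$$\Psi(H)=\int\begin{bmatrix}1\\u\end{bmatrix}[1,u^T]\,K(u)f(Hu)\,du,\qquad K_H^*(u)=\mathbf e_1^T\Psi(H)^{-1}\begin{bmatrix}1\\u\end{bmatrix}K(u)f(Hu),$$

$$B(m,H)=\int K_H^*(u)\,m(Hu)\,du-m(0).$$

In [2], the estimator is written as a ratio $U_n/V_n$ of determinant statistics. By Cramer's rule, $B(m,H)=\mathrm EU_n/\mathrm EV_n-m(0)$. Our criterion is the asymptotic mean squared error of [2] with $B$ in place of the leading bias:

$$\mathscr M_n(m,H)=B(m,H)^2+\frac{\sigma^2\int K^2}{nf(0)\,|\det H|}.$$

**THEOREM 2.1.** *Let $d\ge2$, $\beta>2$, and*

$$D=\begin{cases}d-2+4/\beta,&2<\beta\le3,\\ d-1+1/\beta,&3\le\beta\le5,\\ d-4/5,&\beta\ge5.\end{cases}\tag{2.1}$$

*Then, as $n\to\infty$,*

$$\sup_{m\in\mathscr S(\beta,L)}\ \inf_{H\text{ admissible}}\mathscr M_n(m,H)\asymp n^{-4/(4+D)}.$$

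*Symmetric positive definite matrices suffice for the upper bound. For $\beta\ge5$, the lower bound holds already over polynomials of degree at most six for which the origin is in Case II.*

The example is simplest when $f$ is constant near the origin. For small $t>0$, take

$$m_t(w)=(x+t)y^2-\frac{t^3x^2}{2}+\frac{t^2x^3}{6}+\frac{tx^4}{12}-\frac{x^5}{20}+|z|^2.\tag{2.2}$$

The $(x,y)$ block of its Hessian has determinant $-2(x^2-t^2)^2-4y^2\le0$, so (R.2) holds. An even kernel sees only the even part of $m_t$, which is

$$ty^2+\frac{tx^4}{12}-\frac{t^3x^2}{2}+|z|^2.$$

This is at least $-3t^5/4$, so the negative curvature can offset a bias of order $t^5$ and no more. A bias of that order confines the window to widths of order $t$ in $x$, $t^2$ in $y$, and $t^{5/2}$ in the other coordinates. Its volume is then at most of order $(t^5)^{(d-4/5)/2}$.

The next result separates the uniform rate from the rate at a fixed function. They differ exactly when $\beta>3$.

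**THEOREM 2.2.** *Let $D_0=d-2+4/\min(\beta,4)$. For each fixed $m\in\mathscr S(\beta,L)$,*

$$\inf_{H\text{ admissible}}\mathscr M_n(m,H)=O(n^{-4/(4+D_0)}),$$

*with a constant depending on $m$. For some $m\in\mathscr S(\beta,L)$ this order is exact.*

The excess of $D$ over $d-1$ comes from using linear images of one even kernel. It disappears if the whole shape of the nonnegative weight may depend on $m$.

**PROPOSITION 2.1.** *Let $g$ range over the probability densities on $\Omega$ with mean zero. For every $\beta>2$,*

$$\sup_{m\in\mathscr S(\beta,L)}\inf_g\left\{\Big(\int gm-m(0)\Big)^2+\frac{\sigma^2\int g^2}{nf(0)}\right\}\asymp n^{-4/(4+(d-1))}.$$

*Note.* The class $\mathscr S(\beta,L)$ contains a Hölder ball centered at a small multiple of $x^2-y^2$. Its optimal squared-error rate over all estimators is therefore the usual $n^{-2\beta/(2\beta+d)}$ of Stone [11]. This corresponds to $D=2d/\beta$. From (2.1), $D\ge2d/\beta$, with equality exactly when $d=2$ and $\beta\le3$. In that range, and only there, the best bandwidth matrix matches a local polynomial fit of higher degree.

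## 3. BOUNDS FOR THE ERROR PROCESS

Put $\varepsilon_n=n^{-2/(4+D)}$, and let $\mathfrak H$ be a compact set of nonsingular matrices. The process in [2] is indexed by $n^{-1/(d+4)}\mathfrak H$. The windows needed here become increasingly eccentric, so we allow any matrix as normalization. The following lemma is a standard kind of bound, uniform in the bandwidth; compare [2, 3].

**LEMMA 3.1.** *For every $\delta>0$ there is an $M$ with the following property. Suppose $m$ satisfies (R.1) and $n|\det H_0|\ge M$. Then, with probability at least $1-\delta$, the estimator is defined at every admissible $H\in H_0\mathfrak H$ and satisfies*

$$|\hat m_n(H)-m(0)-B(m,H)|\le M(n|\det H_0|)^{-1/2}.$$

A data-driven matrix might use the noise to offset the bias. Within a compact family this cannot improve the rate.

**THEOREM 3.1.** *There are $p>0$ and $m_n\in\mathscr S(\beta,L)$ such that, for every deterministic sequence $H_n$ with $n|\det H_n|\to\infty$,*

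$$\liminf_{n\to\infty}P_{m_n}\big\{\hat m_n(H)-m_n(0)\ge\varepsilon_n\ \text{ for all admissible }H\in H_n\mathfrak H\big\}\ge p.$$

**COROLLARY 3.1.** *With $m_n$ and $H_n$ as above, let $\hat H_n$ be any admissible data-driven matrix such that $P_{m_n}(\hat H_n\in H_n\mathfrak H)\to1$. Then*

$$\liminf_{n\to\infty}P_{m_n}\{\hat m_n(\hat H_n)-m_n(0)\ge\varepsilon_n\}\ge p.$$

The sequence $H_n$ may depend on $m_n$. Taking $\mathfrak H$ to be a neighborhood of $I_d$ covers every plug-in rule with $H_n^{-1}\hat H_n\to I_d$ in probability. We make no lower-bound claim for rules that admit no such compact normalization.

In the other direction, the rate $\varepsilon_n$ can be reached without knowing $m$. Let $\tilde m_n$ be the local polynomial estimator of $m(0)$ with degree $k$ and bandwidth $n^{-1/(2\beta+d)}$. Its error is $O_P(n^{-\beta/(2\beta+d)})$ uniformly under (R.1); see [11].

Fix a small constant $c>0$. Enumerate a dense subset of the admissible symmetric positive definite matrices with $\det H\ge c\varepsilon_n^{D/2}$. Among those at which $\hat m_n$ is defined, let $\hat H_n^*$ be the first that minimizes $|\hat m_n(H)-\tilde m_n|$ to within $1/n$.

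**THEOREM 3.2.** *Uniformly over $m\in\mathscr S(\beta,L)$,*

$$\hat m_n(\hat H_n^*)-m(0)=O_P(\varepsilon_n).$$

This rule shows that selecting the matrix costs no logarithmic factor. It is not claimed to improve on its pilot.

## 4. AUXILIARY RESULTS AND PROOFS

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they do not depend on $m,H,n,\varepsilon$ or $t$.

### *The Equivalent Kernel*

For a linear form $\ell(w)=a^Tw$, put $s_\ell=|H^Ta|$. For the coordinate forms we write $s_1,\dots,s_d$, and we set $s_z^2=\sum_{i\ge3}s_i^2$. Then

$$|\det H|\le s_1\cdots s_d,\qquad\|H\|\le s_1+s_2+s_z,\tag{4.1}$$

the first by Hadamard's inequality.

**LEMMA 4.1.** *For admissible $H$, the function $K_H^*$ is a probability density. Let $U$ have this density and put $W=HU$. Then $\mathrm EW=0$, and $B(m,H)=\mathrm Em(W)-m(0)$ is continuous in $H$. With constants depending only on $d,K,f$:*

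(i) *$|\ell(W)|\le Rs_\ell$, $\ \mathrm E\ell(W)^2\ge s_\ell^2/2$, and $P\{\ell(W)\ge s_\ell/(8R)\}\ge1/(8R^2)$;*

(ii) *$\mathrm E\,\ell(W)^2\ell'(W)^2\ge c\,s_\ell^2s_{\ell'}^2$ for any two linear forms;*

(iii) *$|\mathrm Eg(W)|\le C\|H\|\sup_{|u|\le R}|g(Hu)|$ for every odd function $g$.*

*Proof.* By (W.1) and (D.1), $\Psi(H)=f(0)I_{d+1}+O(\|H\|)$. Hence $K_H^*=(1+\zeta_H)K$ with $|\zeta_H|\le C\|H\|\le1/2$, since $r$ is small. By definition, $\int K_H^*(u)[1,u^T]\,du=\mathbf e_1^T$. These facts give the opening assertions, part (iii), and the first two bounds in (i).

Since $\mathrm E\ell(W)=0$, for $\ell\neq0$ we have

$$\frac{s_\ell}{4R}\le\frac{\mathrm E\ell(W)^2}{2Rs_\ell}\le\mathrm E\ell(W)_+\le\frac{s_\ell}{8R}+Rs_\ell\,P\Big\{\ell(W)\ge\frac{s_\ell}{8R}\Big\}.$$

This completes (i). For (ii), the integral $\int(a^Tu)^2(b^Tu)^2K(u)\,du$ is positive and continuous on the compact set of pairs of unit vectors. ∎

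Adding an affine function to $m$ does not change $B$. The lemma is also unaffected by an orthogonal change of coordinates.

### *Construction of the Examples*

**PROPOSITION 4.1.** *For every small $\varepsilon>0$ there is an $m\in\mathscr S(\beta,L)$ such that, for all admissible $H$,*

$$B(m,H)\ge-C\varepsilon,\qquad\text{and}\qquad B(m,H)\le\varepsilon\ \Longrightarrow\ |\det H|\le C\varepsilon^{D/2}.\tag{4.2}$$

*Proof.* The functions below have uniformly bounded Hölder norms. Multiplication by a fixed positive constant then gives (R.1), and changes only the constants in (4.3), (4.6) and (4.7). For (R.2), it suffices that the $(x,y)$ block of the Hessian has nonpositive determinant. Before this multiplication, $c$ and $C$ depend only on $d,K,f,\beta$.

*The range $2<\beta\le3$.* We give a construction that works for all $2<\beta\le4$. In polar coordinates $(\rho,\varphi)$ for $(x,y)$, let

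$$m=\rho^\beta g(\varphi)+|z|^2,\qquad g(\varphi)=\delta+\cos3\varphi.$$

The first term is homogeneous of degree $\beta$ and smooth for $\rho>0$, so it has the required Hölder regularity. The determinant of the block is

$$\rho^{2\beta-4}\{\beta(\beta-1)g(\beta g+g'')-(\beta-1)^2g'^2\}.$$

When $\delta=0$, the expression in braces equals

$$-\beta(\beta-1)(9-\beta)\cos^23\varphi-9(\beta-1)^2\sin^23\varphi<0.$$

It stays negative for a small fixed $\delta>0$. The function $\rho^\beta\cos3\varphi$ is odd, so its expectation is at most $Cr(s_1^\beta+s_2^\beta)$ in absolute value. For small $r$, Lemma 4.1(i) and Jensen's inequality give

$$B(m,H)\ge c(s_1^\beta+s_2^\beta+s_z^2).\tag{4.3}$$

By (4.1), $B\le\varepsilon$ implies $|\det H|\le C\varepsilon^{2/\beta+(d-2)/2}$, as required.

*The range $\beta>3$.* We shall choose a large constant $N$, and then take $r$ small in terms of $N$, with $Nr\le1/2$. For $0<t\le r$, put

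$$m=a(x)y^2+Ny^4+P(x)+|z|^2,\qquad a(x)=(x+t)(1+Nx).\tag{4.4}$$

If $3<\beta<5$, let $P(x)=(-x-t)_+^\beta$. If $\beta\ge5$, let

$$P''(x)=-(x+t)(x-t)^2(1-Nx),\qquad P(0)=P'(0)=0.$$

In both cases $aP''\le0$ on $\Omega$. The determinant of the block is

$$2aP''+y^2\{12NP''+4Na+24N^2y^2-4a'^2\}.$$

The expression in braces tends uniformly to $-4$ as $r\to0$. Hence (R.2) holds.

We have

$$m-P=ty^2+(1+Nt)xy^2+N(x^2y^2+y^4)+|z|^2.$$

By Lemma 4.1(iii), the odd term contributes in absolute value at most

$$C(s_1+s_2+s_z)s_1s_2^2\le C(s_1^2s_2^2+s_2^4+r^2s_z^2).$$

Parts (i) and (ii) of that lemma now give

$$B(m-P,H)\ge\tfrac12ts_2^2+(cN-C)(s_1^2s_2^2+s_2^4)+(\tfrac12-Cr^2)s_z^2.\tag{4.5}$$

Suppose $3<\beta<5$. Lemma 4.1(i), applied to $\ell=-x$, gives

$$B(P,H)\ge\frac{(s_1/(8R)-t)_+^\beta}{8R^2}\ge cs_1^\beta-Ct^\beta.$$

For large $N$ and small $r$, therefore,

$$B(m,H)\ge c(s_1^\beta+ts_2^2+s_z^2)-Ct^\beta.\tag{4.6}$$

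Take $t=\varepsilon^{1/\beta}$. If $B\le\varepsilon$, then $s_1\le Ct$, $s_2\le C(\varepsilon/t)^{1/2}$ and $s_z\le C\varepsilon^{1/2}$. Thus $|\det H|\le Ct^{1/2}\varepsilon^{(d-1)/2}=C\varepsilon^{D/2}$.

Suppose $\beta\ge5$. Then

$$P=-\frac{t^3x^2}{2}+\frac{(1+Nt)t^2x^3}{6}+\frac{(1-Nt)tx^4}{12}-\frac{(1+Nt)x^5}{20}+\frac{Nx^6}{30}.$$

Lemma 4.1 followed by Young's inequality yields

$$\begin{aligned}B(P,H)&\ge cts_1^4+cNs_1^6-C(t^3s_1^2+t^2s_1^3)-C(s_1+s_2+s_z)s_1^5\\&\ge cts_1^4-Ct^5+(cN-C)s_1^6-Cs_1^2s_2^2-Cr^2s_z^2.\end{aligned}$$

Adding (4.5), with $N$ large and $r$ small, we obtain

$$B(m,H)\ge c(ts_1^4+ts_2^2+s_z^2)-Ct^5.\tag{4.7}$$

Take $t=\varepsilon^{1/5}$. If $B\le\varepsilon$, then $s_1\le Ct$, $s_2\le Ct^2$ and $s_z\le C\varepsilon^{1/2}$. Thus $|\det H|\le C\varepsilon^{3/5+(d-2)/2}=C\varepsilon^{D/2}$.

In this last example $\mathscr H_m(0)=\operatorname{diag}(-t^3,2t,2,\dots,2)$, so the origin is in Case II. ∎

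*Note.* (i) If $d\ge3$, subtracting $\varepsilon|w|^2$ from the examples puts every point of $\Omega$ in Case II and changes $B$ by at most $\varepsilon$. The lower bounds therefore hold for that smaller class as well. In the plane our examples have points in Case III, and we do not determine the rate when these are excluded.

(ii) For $d\ge3$ and $f$ constant on $\Omega$, one fixed polynomial shows the exponent $d-4/5$ if the point of estimation may move. Take

$$xy^2-\frac{x^5}{20}+\frac{z_1x^4}{3}-\frac{2z_1^2x^3}{3}+|z|^2.$$

Its $(x,y)$ block has determinant $-2x^2(x-2z_1)^2-4y^2\le0$. In coordinates centered at $(t,0,t,0,\dots,0)$, its even part is a constant plus the even part of (2.2) plus

$$-\tfrac83t^3xz_1-\tfrac23z_1^2(t^3+3tx^2).$$

For small $t$, the last expression is at least $-z_1^2/2-Ct^6x^2$. So (4.7) holds at that point for every window contained in $\Omega$.

### *Windows along a Valley*

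In this subsection and the next two, $2<\beta\le5$, $m$ satisfies (R.1), and $\mathscr H_m$ is nowhere positive definite on $\Omega$. We seek a large window whose bias is bounded above.

Subtract the tangent plane at the origin and rotate the axes, so that $m(0)=0$, $\nabla m(0)=0$ and

$$\mathscr H_m(0)=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad\lambda_1\le\dots\le\lambda_d,\qquad\lambda_1\le0.$$

Write $\lambda=\lambda_2$ and $\alpha=\min(\beta-2,1)$. Then $\|\mathscr H_m(w)-\mathscr H_m(0)\|\le C|w|^\alpha$.

If $\lambda>0$, the surface is locally a valley, and a straight window cannot follow its bends. The next lemma shows that a bending valley must also descend, by more than enough to compensate. Its proof uses the classical partial Legendre transform.

**LEMMA 4.2.** *Let $0<\eta\le1/8$, and let $F(x,v)$ be $C^2$ on $\{|x|\le1,\ |v|\le1\}\subset\mathbb R\times\mathbb R^{d-1}$. Suppose that its Hessian is nowhere positive definite and that*

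$$F(0)=0,\qquad\nabla F(0)=0,\qquad\|F_{vv}-I\|\le\eta,\qquad|F_{xv}|\le\eta.$$

*Given $x_0\in(0,1]$, there are a vector $\kappa$ with $|\kappa|\le2\eta$ and a convex function $G\ge0$ with $G(0)=0$ such that*

$$F(x,v)\le2|v-\kappa x|^2-G(x)+160\eta\Big(1+\frac{|x|}{x_0}\Big)^2\{G(x)+G(x_0)+G(-x_0)\}.$$

*Proof.* For $|b|\le1/2$, put

$$\phi(x,b)=\min_{|v|\le1}\{F(x,v)-b^Tv\}.$$

The function minimized is strictly convex in $v$. On $|v|=1$ its radial derivative is at least $1-2\eta-1/2>0$. So the minimizer is interior, and it is $C^1$ in $x$ by the implicit function theorem. At the minimizer,

$$\phi_{xx}=F_{xx}-F_{xv}F_{vv}^{-1}F_{vx}\le0,$$

because $F_{vv}$ is positive definite and the full Hessian is not. Thus $\phi(\cdot,b)$ is concave.

Let $\gamma(x)$ be the minimizer for $b=0$, and let $G=-\phi(\cdot,0)$. Then $G$ is convex and $G(0)=G'(0)=0$, so $G\ge0$. Also $\gamma(0)=0$ and $|\gamma'|\le\eta/(1-\eta)\le2\eta$. Taylor's formula in $v$ gives

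$$\frac{1-\eta}{2}|v-\gamma(x)|^2\le F(x,v)+G(x)\le\frac{1+\eta}{2}|v-\gamma(x)|^2.\tag{4.8}$$

Consequently,

$$\phi(x,b)\ge-G(x)-b^T\gamma(x)-\frac{|b|^2}{2(1-\eta)},\qquad\phi(0,b)\le-\frac{|b|^2}{2(1+\eta)}.$$

Let $x$ and $x'$ have opposite signs. Put $\theta=|x'|/(|x|+|x'|)$ and $\Gamma=\theta\gamma(x)+(1-\theta)\gamma(x')$. Since $\theta x+(1-\theta)x'=0$, concavity and the last two bounds give

$$-b^T\Gamma\le G(x)+G(x')+2\eta|b|^2.$$

As $|\Gamma|\le2\eta$, we may take $b=-\Gamma/(4\eta)$. This gives $|\Gamma|^2\le8\eta\{G(x)+G(x')\}$, that is,

$$\Big|\gamma(x)-x\frac{\gamma(x')}{x'}\Big|^2\le8\eta\Big(1+\frac{|x|}{|x'|}\Big)^2\{G(x)+G(x')\}.\tag{4.9}$$

Set $\kappa=\gamma(x_0)/x_0$ and $\kappa'=-\gamma(-x_0)/x_0$. Taking $(x,x')=(-x_0,x_0)$ in (4.9) gives

$$x_0^2|\kappa-\kappa'|^2\le32\eta\{G(x_0)+G(-x_0)\}.$$

For $x<0$, use (4.9) with $x'=x_0$. For $x>0$, use it with $x'=-x_0$ together with the last inequality. In both cases,

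$$|\gamma(x)-\kappa x|^2\le80\eta(1+|x|/x_0)^2\{G(x)+G(x_0)+G(-x_0)\}.$$

By (4.8), $F\le-G+2|v-\kappa x|^2+2|\gamma-\kappa x|^2$, and the lemma follows. ∎

**LEMMA 4.3.** *There is a constant $c_0>0$ with the following property. If $\lambda>0$, $a=c_0\lambda^{1/\alpha}$ and $0<\varepsilon\le\lambda a^2$, then some admissible symmetric positive definite $H$ satisfies*

$$\det H=a\prod_{i=2}^d(\varepsilon/\lambda_i)^{1/2},\qquad B(m,H)\le2R^2\varepsilon.$$

*Proof.* Put $\rho=2Ra$, $A=\operatorname{diag}(\lambda_2,\dots,\lambda_d)$ and

$$F(x,v)=\frac{m(\rho x,\ \rho\lambda^{1/2}A^{-1/2}v)}{\lambda\rho^2},\qquad|x|\le1,\ |v|\le1.$$

The argument of $m$ has norm at most $2\rho$, so it lies in $\Omega$ if $c_0$ is small. Both $\|F_{vv}-I\|$ and $|F_{xv}|$ are at most $C\rho^\alpha/\lambda=C(2Rc_0)^\alpha$. For small $c_0$, Lemma 4.2 therefore applies with

$$\eta=\frac1{160(1+8R^2)^3},\qquad x_0=\frac1{16R^2}.$$

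Let $\delta=(\varepsilon/(\lambda\rho^2))^{1/2}\le1/(2R)$. Let $T$ be the linear map sending $u=(u_1,u')$ to the point whose rescaled coordinates are

$$x=u_1/(2R),\qquad v=\kappa x+\delta u'.$$

If $|u|\le R$, then $|x|\le1/2$ and $|v|\le1$. Thus $H=(TT^T)^{1/2}$ is admissible, and it has the stated determinant.

We have $H=TO$ with $O$ orthogonal. So the rescaled coordinates $(\xi,V)$ of $W$ satisfy $|\xi|\le1/2$ and $|V-\kappa\xi|\le\delta R$. By Lemma 4.1(i), each of the events $\xi\ge x_0$ and $\xi\le-x_0$ has probability at least $1/(8R^2)$. Since $G$ is nondecreasing in $|x|$ on each side of zero,

$$G(x_0)+G(-x_0)\le8R^2\,\mathrm EG(\xi).$$

Also $1+|\xi|/x_0\le1+8R^2$. Taking expectations in Lemma 4.2, we find

$$\mathrm EF(\xi,V)\le2\delta^2R^2-\{1-160\eta(1+8R^2)^3\}\mathrm EG(\xi)=2\delta^2R^2.$$

Multiplication by $\lambda\rho^2$ finishes the proof. ∎

### *A Bound on the Fourth Derivative*

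When $\lambda$ is small, the window of Lemma 4.3 is too short. For $\beta>4$ we need the following one-sided bound. Its first two steps use the optimization behind Glaeser's inequality [5] for nonnegative functions. Put $\Lambda=\lambda_3$ if $d\ge3$, and $\Lambda=1$ if $d=2$.

**LEMMA 4.4.** *Let $4<\beta\le5$, fix $C_1$, and let $\tau$ be sufficiently small. Suppose that $0<\lambda\le C_1\tau$ and $\lambda\Lambda\ge\tau^{3/2}$. Then, with $\nu=|\lambda_1|+\tau^{\beta-2}$,*

$$\max\{|m_{xxx}(0)|,\ m_{xxxx}(0)\}\le\frac{C\nu}{\lambda\tau}.$$

*Proof.* The derivatives are bounded, so we may assume $\nu\le\lambda\tau$. The hypotheses imply

$$\lambda\ge c\tau^{3/2},\qquad\Lambda\ge c\tau^{1/2},\qquad\nu\ge\tau^3,\qquad\nu/\lambda\ge c\tau^2.\tag{4.10}$$

For $|w|\le\tau$ we have $m_{zz}\ge\frac34\Lambda I$ and $|m_{yz}|^2\le C\tau^2\le\lambda\Lambda/16$. If also $m_{yy}\ge\lambda/2$, the $(y,z)$ block of the Hessian is therefore at least $\frac12\operatorname{diag}(m_{yy},\Lambda I)$. Its Schur complement must be nonpositive. Hence

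$$m_{xx}\le\frac{2m_{xy}^2}{m_{yy}}+\frac{2|m_{xz}|^2}{\Lambda}\qquad\text{whenever }|w|\le\tau\text{ and }m_{yy}(w)\ge\lambda/2.\tag{4.11}$$

Both conditions hold on a ball $|w|\le c_1\lambda$. Write $g=\nabla m_{xx}(0)$.

*Step 1.* On that ball, $m_{xy}$ and $m_{xz}$ are $O(|w|)$. So (4.11) and Taylor's formula give

$$g^Tw\le\nu+C|w|^2/\lambda.$$

Take $w$ in the direction of $g$, with length $(\nu\lambda)^{1/2}\le\lambda\tau^{1/2}\le c_1\lambda$. We obtain

$$|g|\le C(\nu/\lambda)^{1/2}.\tag{4.12}$$

By (4.10), this proves the bound on $m_{xxx}(0)=g_1$.

*Step 2.* After reflecting $x$ if necessary, $p=m_{xyy}(0)\ge0$. Put $\omega=p/\lambda+1/\tau$. On the $y$-axis, $m_{xy}=py+O(y^2)$ and $m_{xz}=O(|y|)$. For $|y|\le c_1\lambda$, (4.11) and Taylor's formula give

$$g_2y\le\nu+C(p^2/\lambda+1/\Lambda+1)y^2\le\nu+C\omega y^2.$$

We may take $|y|=(\nu/\omega)^{1/2}$, since this is at most $\lambda^{1/2}\tau\le C\lambda\tau^{1/4}$. Therefore

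$$g_2^2\le C\nu\omega.\tag{4.13}$$

*Step 3.* On the $x$-axis, for $|x|\le\tau$, Taylor's formula, (4.10) and (4.12) give

$$m_{xy}=g_2x+O(x^2),\qquad m_{xy}^2+|m_{xz}|^2\le C\frac\nu\lambda x^2,\qquad m_{yy}=\lambda+px+O(\tau^2).$$

At $x=\tau$ we have $m_{yy}\ge(\lambda+p\tau)/2=\lambda\tau\omega/2$. By (4.11), (4.13) and (4.10),

$$m_{xx}(\tau,0,0)\le C\Big(\frac{\nu\omega\tau^2}{\lambda\tau\omega}+\frac{\tau^4}{\lambda}+\frac{\nu\tau^2}{\lambda\Lambda}\Big)\le\frac{C\nu\tau}{\lambda}.$$

At $x=-c_1\lambda$, (4.11) gives $m_{xx}\le C\nu$.

Put $q=m_{xxxx}(0)$. For $|x|\le\tau$, (R.1) gives $m_{xx}(x,0,0)=g_1x+qx^2/2+O(\nu)$. The bounds at the two points thus become

$$g_1+\frac{q\tau}{2}\le\frac{C\nu}{\lambda},\qquad-g_1+\frac{qc_1\lambda}{2}\le\frac{C\nu}{\lambda}.$$

Adding them gives $q\le C\nu/(\lambda\tau)$. ∎

### *Choice of the Window*

**PROPOSITION 4.2.** *For all sufficiently small $\varepsilon$, uniformly in $m$, there is an admissible symmetric positive definite $H$ with*

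$$\det H\ge c\varepsilon^{D/2},\qquad B(m,H)\le C\varepsilon.$$

*Proof.* Put $\tau=\varepsilon^{1/\beta}$ and $C_1=\max(1,c_0^{-\alpha})$. By (2.1),

$$\varepsilon^{D/2}=\varepsilon^{(d-1)/2}\tau^{1-\alpha/2}.$$

Suppose first that $\lambda\ge C_1\tau^\alpha$. In Lemma 4.3 we then have $a\ge\tau$ and $\lambda a^2\ge\tau^{\alpha+2}\ge\varepsilon$. That lemma gives the bias bound, with

$$\det H\ge c\,\varepsilon^{(d-1)/2}\lambda^{1/\alpha-1/2}\ge c\varepsilon^{D/2}.$$

From now on $\lambda<C_1\tau^\alpha$, and we take $H=\operatorname{diag}(s_1,\dots,s_d)$. All the widths below tend to zero with $\varepsilon$, so $H$ is admissible. Taylor's formula gives

$$B(m,H)\le C\sum_{i\ge2}(\lambda_i)_+s_i^2+C\|H\|^{\min(\beta,4)},\tag{4.14}$$

where Lemma 4.1(iii) is used for the cubic terms when $\beta>3$. There are four cases.

(a) *$\beta\le4$.* Take $s_1=\tau$, $s_2=(\varepsilon/\tau^\alpha)^{1/2}\le\tau$, and $s_i=\varepsilon^{1/2}$ for $i\ge3$. Then $\det H=\varepsilon^{D/2}$, and (4.14) gives $B\le C\varepsilon$.

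(b) *$\beta>4$ and $\lambda\le\varepsilon^{1/2}$.* Take $s_1=s_2=\varepsilon^{1/4}$ and $s_i=\varepsilon^{1/2}$ for $i\ge3$. Then $\det H=\varepsilon^{(d-1)/2}\ge\varepsilon^{D/2}$, and (4.14) again suffices.

(c) *$\beta>4$, $\lambda>\varepsilon^{1/2}$ and $\lambda\Lambda<\tau^{3/2}$.* Take $s_1=\varepsilon^{1/4}$ and $s_i=(\varepsilon/\lambda_i)^{1/2}\le\varepsilon^{1/4}$ for $i\ge2$. Then (4.14) gives $B\le C\varepsilon$. Since $\beta\le5$,

$$\det H\ge c\,\varepsilon^{(d-1)/2}\tau^{(\beta-3)/4}\ge c\varepsilon^{D/2}.$$

(d) *$\beta>4$, $\lambda>\varepsilon^{1/2}$ and $\lambda\Lambda\ge\tau^{3/2}$.* For a small constant $\theta\in(0,1)$, take

$$s_1=\theta(\lambda\tau)^{1/2},\qquad s_2=(\varepsilon/\lambda)^{1/2},\qquad s_i=\varepsilon^{1/2}\quad(i\ge3).$$

Then $\det H=\theta\varepsilon^{D/2}$. Since $\lambda\ge c\tau^{3/2}$, we have $s_2^2/s_1^2\le C\theta^{-2}\tau^{\beta-4}$. So, for small $\varepsilon$ and $i\ge3$, $s_i\le s_2\le s_1\le C\tau$.

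Expand $m$ to degree four. The remainder is $O(s_1^\beta)=O(\varepsilon)$. By Lemma 4.1, each monomial of degree three or four, other than $x^3$ and $x^4$, contributes at most

$$Cs_1^3s_2\le C\lambda\tau^{3/2}\varepsilon^{1/2}\le C\tau^{5/2}\varepsilon^{1/2}\le C\varepsilon.$$

The quadratic terms contribute at most $-|\lambda_1|s_1^2/4+C\varepsilon$. By Lemmas 4.1 and 4.4, the terms in $x^3$ and $x^4$ contribute at most $C\nu s_1^4/(\lambda\tau)=C\theta^2\nu s_1^2$. Altogether,

$$B(m,H)\le-\tfrac14|\lambda_1|s_1^2+C\theta^2(|\lambda_1|+\tau^{\beta-2})s_1^2+C\varepsilon,$$

with $C$ independent of $\theta$. Choose $\theta$ so that $C\theta^2\le1/4$. Since $\tau^{\beta-2}s_1^2\le C\varepsilon$, the result follows. ∎

### *Proofs of the Results of Section 2*

*Proof of Theorem 2.1.* Take $\varepsilon=\varepsilon_n$, so that $(n\varepsilon^{D/2})^{-1}=\varepsilon^2$. For the function of Proposition 4.1 and any admissible $H$, either $B>\varepsilon$ or the variance term is at least $c\varepsilon^2$. This proves the lower bound.

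For the upper bound we may assume $\beta\le5$, since $\mathscr S(\beta,L)\subset\mathscr S(5,CL)$ for $\beta>5$. By (R.2), Proposition 4.2 applies to both $m$ and $-m$. It gives matrices $H_+$ and $H_-$, each with determinant at least $c\varepsilon^{D/2}$, such that

$$B(m,H_+)\le C\varepsilon,\qquad B(m,H_-)\ge-C\varepsilon.$$

Every matrix on the segment joining them is symmetric, positive definite and admissible. By concavity of $\log\det$, it also has determinant at least $c\varepsilon^{D/2}$. By continuity of $B$, some matrix on the segment satisfies

$$\det H\ge c\varepsilon^{D/2},\qquad|B(m,H)|\le C\varepsilon.\tag{4.15}$$

For this matrix, $\mathscr M_n(m,H)\le C\varepsilon_n^2$. ∎

*Proof of Theorem 2.2.* Again assume $\beta\le5$ for the upper bound, and fix $m$. If $\lambda_2>0$, Lemma 4.3 applies for all small $\varepsilon$. It gives $B\le C\varepsilon$ with

$$\det H\ge c(m)\varepsilon^{(d-1)/2}\ge c(m)\varepsilon^{D_0/2}.$$

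If $\lambda_2\le0$, use (4.14) with $s_1=s_2=\varepsilon^{1/\min(\beta,4)}$ and $s_i=\varepsilon^{1/2}$ for $i\ge3$. This gives $B\le C\varepsilon$ with $\det H=\varepsilon^{D_0/2}$. Treat $-m$ in the same way, interpolate as above, and take $\varepsilon=n^{-2/(4+D_0)}$.

For $\beta\le4$, sharpness follows from (4.3), where the function does not depend on $\varepsilon$. For $\beta>4$, take a small multiple of $y^2+|z|^2$. Then $B\ge c(s_2^2+s_z^2)$ and $s_1\le r$, so $B\le\varepsilon$ implies $|\det H|\le C\varepsilon^{(d-1)/2}$. ∎

*Proof of Proposition 2.1.* Put $\varepsilon=n^{-2/(d+3)}$. For the lower bound, take a small multiple of $y^2+|z|^2$. If the bias is at most $\varepsilon$, then half the mass of $g$ lies in a set of volume $C\varepsilon^{(d-1)/2}$. The Cauchy–Schwarz inequality gives $\int g^2\ge c\varepsilon^{-(d-1)/2}$, and the lower bound follows.

For the upper bound, assume $m(0)=0$. Let $\chi(s)=\min(1,s_+)$ and $\Phi(s)=\int_0^s\chi$. The function

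$$b\mapsto\int_\Omega\Phi\big(2+(b^Tw-m(w))/\varepsilon\big)\,dw$$

is $C^1$ and tends to infinity with $|b|$. At a minimizer $b$, the weight

$$\omega(w)=\chi\big(2+(b^Tw-m(w))/\varepsilon\big)$$

satisfies $\int_\Omega w\,\omega(w)\,dw=0$. It vanishes where $m-b^Tw\ge2\varepsilon$, and it equals one where $m-b^Tw\le\varepsilon$.

Each sphere $|w|=\rho\le r/2$ contains a point where $m-b^Tw\le0$. Otherwise, for small $\delta>0$, the function $m-b^Tw-\delta|w|^2$ would have a minimum inside the sphere, and $\mathscr H_m$ would be positive definite there.

By Taylor's formula, $m-b^Tw\le\varepsilon$ on half of the ball of radius $c\varepsilon^{1/2}$ around such a point. Taking radii $\rho$ spaced $2c\varepsilon^{1/2}$ apart gives $\int_\Omega\omega\ge c\varepsilon^{(d-1)/2}$. Thus $g=\omega/\int_\Omega\omega$ has mean zero and satisfies

$$\int gm\le2\varepsilon,\qquad\int g^2\le C\varepsilon^{-(d-1)/2}.$$

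Construct the corresponding density for $-m$. A suitable convex combination of the two has absolute bias at most $2\varepsilon$ and obeys the same bound on $\int g^2$. ∎

### *Proofs of the Results of Section 3*

We use the following maximal inequality (van der Vaart [13, Example 19.7 and Corollary 19.35]). Let the functions $g_A$ be indexed by a bounded subset of a Euclidean space, with $|g_A|\le J$ and $|g_A-g_{A'}|\le J\|A-A'\|$. For independent copies $Z_i$ of $Z$,

$$\mathrm E\sup_A\Big|\sum_{i=1}^n\{g_A(Z_i)-\mathrm Eg_A(Z)\}\Big|\le C\{n\,\mathrm EJ(Z)^2\}^{1/2},\tag{4.16}$$

where $C$ depends only on the dimension and diameter of the index set.

*Proof of Lemma 3.1.* Write $H=H_0A$ with $A\in\mathfrak H$. All admissible windows lie in $E=\Omega\cap H_0\{|v|\le C\}$, and $P(X\in E)\le C|\det H_0|$.

We have $\hat m_n(H)=\mathbf e_1^T\hat\Psi^{-1}\hat\psi$. The entries of $\hat\Psi$ and $\hat\psi$ have the form

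$$\frac1{n|\det H_0|}\sum_{i=1}^n\frac{(K\pi)(A^{-1}H_0^{-1}X_i)}{|\det A|}\,Y_i^j,$$

where $\pi$ is a monomial of degree at most two and $j\in\{0,1\}$. Their expectations are bounded, and

$$\mathrm E\hat\Psi=\Psi(H),\qquad\mathbf e_1^T\Psi(H)^{-1}\mathrm E\hat\psi=m(0)+B(m,H).$$

By (W.1), inequality (4.16) applies with $J=C(1+|Y|)1_E(X)$, for which $\mathrm EJ^2\le C|\det H_0|$. So the expected maximal deviation of each entry is at most $C(n|\det H_0|)^{-1/2}$. Since $\Psi(H)\ge\frac12f(0)I_{d+1}$, Markov's inequality and the local Lipschitz property of matrix inversion finish the proof. ∎

*Proof of Theorem 3.1.* Let $m_n$ be the function of Proposition 4.1 for $\varepsilon=\varepsilon_n$. Put $v_n=(n|\det H_n|)^{-1/2}$, so that $v_n\to0$. Take $M$ and $E$ from Lemma 3.1 and its proof, with $H_0=H_n$ and $\delta=1/2$. For a constant $M'>0$, let $\mathscr A$ be the event that

$$\hat m_n(H)-m_n(0)\ge B(m_n,H)+M'v_n\qquad\text{for all admissible }H\in H_n\mathfrak H.$$

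Let $Q$ be the law of the sample after $\Delta=(M+M')v_n$ is added to each response with $X_i\in E$. This adds $\Delta$ to every estimator in the family. Hence $Q(\mathscr A)\ge1/2$ for large $n$. The errors are Gaussian and $\Delta\to0$, so

$$\mathrm E_{m_n}\Big(\frac{dQ}{dP_{m_n}}\Big)^2=\{1+P(X\in E)(e^{\Delta^2/\sigma^2}-1)\}^n\le e^{C(M+M')^2}.$$

The Cauchy–Schwarz inequality gives

$$P_{m_n}(\mathscr A)\ge\tfrac14e^{-C(M+M')^2}=:p.$$

Work on $\mathscr A$, and fix an admissible $H\in H_n\mathfrak H$. If $B(m_n,H)>\varepsilon_n$, the error exceeds $\varepsilon_n$. Otherwise, (4.2) and the compactness of $\mathfrak H$ give $|\det H_n|\le C\varepsilon_n^{D/2}$, so $v_n\ge c\varepsilon_n$. By the first part of (4.2), the error is then at least $(cM'-C)\varepsilon_n$. It remains to choose $M'$ so that $cM'-C\ge1$. ∎

Corollary 3.1 follows at once.

*Proof of Theorem 3.2.* By (4.15) and continuity of $B$, the enumerated set contains a deterministic matrix $H_n(m)$ with $|B(m,H_n(m))|\le C\varepsilon_n$. Lemma 3.1, with $\mathfrak H=\{I_d\}$, shows that its error is $O_P(\varepsilon_n)$ uniformly in $m$. By the definition of $\hat H_n^*$,

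$$|\hat m_n(\hat H_n^*)-m(0)|\le|\hat m_n(H_n(m))-m(0)|+2|\tilde m_n-m(0)|+1/n.$$

Since $D\ge2d/\beta$, the error of the pilot is also uniformly $O_P(\varepsilon_n)$. ∎
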